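# A Phase Transition in Adaptive Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta et al. (2021) obtain $(\alpha,\beta,\gamma)$-unlearning against adaptive deletion requests by hiding the trained models behind a differentially private interface. We ask how much of this can be retained when the models are published, and find a sharp threshold. Suppose a stable black-box trainer produces a $d$-dimensional model from $n$ points, and the provider keeps no secret state. If $e^\alpha\ge(1-\beta)(d+1)$, then $\Theta(n)$ adaptive deletions can be served between scheduled retrainings. For every smaller $\alpha>0$, the optimum is $\Theta(\log n)$. Here $d$ is fixed and the failure probabilities are polynomially small. Nonadaptive requests allow $\Theta(n)$ deletions for every $\alpha>0$, while the two-sided version of the adaptive guarantee allows only $O(\log n)$ for every $\alpha$. For published ensembles of $k$ models, with secret state allowed, the optimal number of models replaced per request is $\Theta(\min\{k,kde^{-\alpha}\})$ until $e^\alpha$ approaches $kd$.

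## 1 Introduction

A company that trains on personal data must expect some of its users to withdraw that data. Retraining after each withdrawal honors the requests but is expensive. An unlearning algorithm aims to do less work and still produce a model that retraining could plausibly have produced.

Users often decide to withdraw after seeing the model. Their requests then carry information about the randomness used in training, and guarantees proved for a fixed sequence of requests can fail. Gupta et al. [GJN+21] formalized this problem. They solved it for providers whose published outputs are differentially private in their internal randomness, such as a provider that hides an ensemble and serves noisy predictions.

Many providers, however, release the model itself. For this *full-model setting*, [GJN+21] give only experiments: an attack on the SISA framework [BCC+21], and evidence that training noise defeats the attack. We determine how far their guarantee extends to this setting. The answer is governed by the dimension of the model, and it depends on their choice of a one-sided definition.

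### 1.1 Main Results

We consider trainers whose output in $\mathbb R^d$ moves by $O(\Delta)$ per request, and we require models accurate to within $\tau$. Let $R=\tau/\Delta$. For strongly convex learning from $n$ points at fixed accuracy, $R$ is of order $n$. The *capacity* of a scheme is the number of deletions it serves between retrainings. In those rounds it may perform any computation on its current model. Write
$$\Lambda=\frac{e^\alpha}{1-\beta}.$$

1. **A sharp threshold** (Corollary 4.3). Without secret state, the optimal capacity is $\Theta(R)$ if $\Lambda\ge d+1$ and $\Theta(\log R)$ otherwise. The jump has no intermediate regime. For example, when $d=1$ and all failure probabilities are zero, the capacity is at most $\log_2R+6$ for every $\alpha<\ln2$, and at least $R/4-3$ at $\alpha=\ln 2$.

2. **One-sidedness is essential** (Theorem 4.4). If the unlearning inequality must hold in both directions, the capacity is at most $\log_2R+6$, however large $\alpha$ is.

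3. **Tight bounds for ensembles** (Corollary 5.2). For $e^\alpha\le kd/8$, a published ensemble of $k$ models must replace $\Omega(\min\{k,kde^{-\alpha}\})$ of them per request, and this many suffice. The lower bound holds for all accurate black-box schemes, with arbitrary secret state and with $\beta,\gamma$ as large as $1/4$.

We also study the dependence on dimension. With zero failure probabilities, $0<\alpha\le d$ and $R$ large, the nonadaptive capacity is always $\Theta(\alpha R/d)$. The adaptive capacity is as follows.

| Range | Adaptive capacity |
|---|---|
| $e^\alpha\le\sqrt d$ | $\Theta(\log R/\log(d/\alpha))$ |
| $e^\alpha<d+1$ | $O(d^2\log(dR))$ |
| $e^\alpha\ge d+1$ | $\Omega(R/d)$ |
| $e^\alpha\ge(d+1)^3$ | $\Theta(\alpha R/d)$ |

### 1.2 Related Work

The one-sided definition comes from Ginart et al. [GGVZ19], who also proposed studying requesters that see the internal state. Neel et al. [NRS21] distinguished schemes with secret state from *perfect* schemes, which have none. Sekhari et al. [SAKS21] introduced deletion capacity, and Huang and Canonne [HC23] gave tight bounds on it for unlearning through differential privacy. Those bounds concern nonadaptive requests.

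Chourasia and Shah [CS23] showed that an adaptive requester can write information back into a dataset through its requests. We also use requests as a channel, though our main theorem needs only one bit. Other work studies the influence that adaptive requesters have on a model [CC26] and the memorization that unlearning requires [RSS26]. Beimel et al. [BKM+22] separate adaptive from oblivious dynamic algorithms by attacking correctness. In our setting correctness is easy, and the cost comes from the deletion guarantee.

The number $d+1$ is known from the geometry of rounding. Our algorithm uses the shifted grids of Hoza and Klivans [HK18]. Sperner-type arguments show that $d+1$ is the optimal list size for replicable estimation [DPVV23]; see also [CMY23, VDP+24, CBPV26], and [CSV25] for an application to privacy. Our fixed-point lemma and the covering and volume arguments in Theorem 4.6 adapt standard tools from that literature.

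Those results concern a single output distribution that is concentrated on a few points, and they do not imply our main lower bound. An unlearning scheme can produce continuous distributions, and it can achieve arbitrarily small $\alpha$ for logarithmically many rounds (Theorem 4.2). The obstruction appears only over many rounds, and our main technical contribution is a recoloring argument that tracks it.

In spirit, this is close to work on information loss in cascades of channels [NFT07, PW16]. Here the scheme chooses its own channels, subject to a local bound on maximal leakage [IWK20]. The trace inequality behind Theorem 4.5 is related to Fisher information bounds for local privacy [BCÖ20].

## 2 Preliminaries

A dataset is a finite multiset from an infinite domain. An update adds or deletes one point. A learning algorithm outputs $\theta^0=\mathcal A(D^0)$. In round $t\ge1$, a requester who has seen $\theta^0,\dots,\theta^{t-1}$ chooses an update $u^t$. The dataset becomes $D^t$, and the unlearning algorithm $\mathcal R_{\mathcal A}$ outputs $\theta^t$. Outputs lie in a standard Borel space, and all maps are measurable. Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm and $\beta<1$.

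**Definition 2.1 (Unlearning [GJN+21]).** The pair $(\mathcal A,\mathcal R_{\mathcal A})$ is *$(\alpha,\beta,\gamma)$-unlearning* if for every $D^0$, every requester and every $t\ge1$, with probability at least $1-\gamma$ over $u^{\le t}=(u^1,\dots,u^t)$,
$$\Pr[\theta^t\in E\mid u^{\le t}]\le e^\alpha\Pr[\mathcal A(D^t)\in E]+\beta\quad\text{for all events }E.$$
The *nonadaptive* version considers only fixed update sequences. The *two-sided* version also requires the inequality with the two probabilities exchanged.

**Definition 2.2 (Stable Trainer).** A possibly randomized map $\mathcal T$ from datasets to $\mathbb R^d$ is *$\Delta$-stable* with *target* $\phi$ if $\|\mathcal T(D)-\phi(D)\|\le\Delta$ always, and one update changes $\phi(D)$ by at most $\Delta$.

For example, the minimizer of a Lipschitz, strongly convex empirical loss on at least $n$ points moves by $O(1/n)$ per update. Any optimizer run to that tolerance is a stable trainer on such datasets.

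**Definition 2.3 (Scheme).** A *scheme* is a pair $(\mathcal A,\mathcal R_{\mathcal A})$ with black-box access to $\Delta$-stable trainers $\mathcal T_1,\dots,\mathcal T_k$. In each round it may call them a bounded number of times on the current dataset. Each call uses fresh coins. An output $\theta$ specifies $k$ models $v_1(\theta),\dots,v_k(\theta)\in\mathbb R^d$ and may contain any other data. The scheme is *$(\tau,\eta)$-accurate* if, for every fixed update sequence and every $t\ge0$,
$$\Pr\Big[\max_i\|v_i(\theta^t)-\phi_i(D^t)\|>\tau\Big]\le\eta.$$
Accuracy and unlearning must hold for all $\Delta$-stable trainers.

We assume $R=\tau/\Delta\ge2$, and write $v=v_1$ when $k=1$. The scheme's designer chooses $\mathcal A$ as well as $\mathcal R_{\mathcal A}$, so our lower bounds hold for every retraining baseline.

**Definition 2.4 (Capacity).** Let $k=1$, and consider requesters that only delete. A scheme is *perfect* if it computes $\theta^t$ from $\theta^{t-1}$, $D^0$, $u^{\le t}$, fresh coins, and the calls made in round $t$. It has *capacity $K$* if it calls the trainer only in round $0$ and in rounds $t\equiv t_1\pmod{K+1}$, where $t_1$ depends only on $|D^0|$.

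A perfect scheme can store anything it likes, provided that what it stores is published and is covered by the deletion guarantee.

### 2.1 One-Bit Requesters and Sperner Colorings

The unlearning inequality survives conditioning on any observable event that is not too rare.

**Lemma 2.5.** Run an $(\alpha,\beta,\gamma)$-unlearning scheme on a fixed sequence $u^{\le t}$, and suppose that some request other than $u^t$ is available in round $t$. If $B$ is an event determined by $\theta^0,\dots,\theta^{t-1}$ and $\Pr[B]>\gamma$, then for all $E$,
$$\Pr[\theta^t\in E\mid B]\le e^\alpha\Pr[\mathcal A(D^t)\in E]+\beta.$$
For a two-sided scheme, the reverse inequality also holds.

Given an integer $m\ge1$, put $w=m+1$. Let $\Sigma$ be the simplex of probability vectors $x=(x_0,\dots,x_m)$, and embed it in $\mathbb R^m$ by
$$\mu(x)=2w^2\tau\,(x_1,\dots,x_m).$$
For $y\in\mathbb R^m$, let $b_i(y)=y_i/(2w^2\tau)$ for $i\ge1$, and let $b_0(y)=1-\sum_{i\ge1}b_i(y)$. The *color* $c(y)\in\{0,\dots,m\}$ is the first index that maximizes $b_i(y)$.

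**Lemma 2.6.** If $\|y-\mu(x)\|\le2\tau$, then $x_{c(y)}>0$.

**Lemma 2.7.** Let $F^1,\dots,F^q:\Sigma^q\to\Sigma$ be continuous. There is a point $x=(x^1,\dots,x^q)$ such that $F^a_i(x)\le1/w$ whenever $x^a_i>0$.

The three short proofs are in Appendix A.

## 3 Unlearning with Published Models

Fix an integer $L\ge1$. For $j\in\{0,\dots,L-1\}$, cut the real line into half-open intervals at the points $\tau(\mathbb Z+j/L)$. Let $\rho_j$ round each coordinate of a vector to the midpoint of its interval. Call a number *critical for $j$* if its distance from these cut points is less than $\tau/(2L)$. Every number is critical for at most one $j$.

**Algorithm 1.** Set $K=\lceil R/(2L)\rceil-3$.

*Learning.* Draw a uniform index $J$ and output $\big(\rho_J(\mathcal T_i(D))\big)_{i\le k}$.

*Unlearning, round $t$.*

1. If $t\equiv1\pmod{K+1}$, compute $y_i=\mathcal T_i(D^t)$ for every $i$. Choose $j$ to minimize the number of critical coordinates in $(y_1,\dots,y_k)$. Let $I$ be the set of $i$ for which $y_i$ has a coordinate critical for $j$. For each $i\notin I$, set model $i$ to $\rho_j(y_i)$.
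2. For each $i\in I$, make a fresh call and set model $i$ to $\rho_j(\mathcal T_i(D^t))$.
3. Output the $k$ models.

**Theorem 3.1 (Unlearning and Run-time Guarantees).** Suppose $L\le\Lambda$ and $R\ge8L$. Algorithm 1 is $(\tau,0)$-accurate and $(\alpha,\beta,0)$-unlearning, even against requesters who see its internal state. Its long-run number of calls per request is at most
$$\min\{k,\lfloor kd/L\rfloor\}+4kL/R.$$
If $k=1$ and $L=d+1$, it is perfect and has capacity at least $R/(2d+2)-3$.

The idea is that retraining picks a grid at random, while the unlearning algorithm picks the grid on which its models will last longest. This choice raises the probability of any event by a factor of at most $L$. It may also make some events impossible, which a one-sided guarantee permits. The proof is in Appendix A.

## 4 The Capacity of Perfect Schemes

Algorithm 1 needs $d+1$ grids to avoid calling the trainer between retrainings. A scheme might hope for a smaller $\alpha$ by perturbing its model, denoising it, or carrying auxiliary data. Our main theorem shows that all such methods fail after logarithmically many rounds.

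**Theorem 4.1 (Main Lower Bound).** Suppose $\Lambda<d+1$, and let $m=\lfloor\Lambda\rfloor$. There is a constant $C=C(\alpha,\beta)$ with the following property. If $\gamma,\eta\le R^{-C}$, then every perfect, $(\tau,\eta)$-accurate, $(\alpha,\beta,\gamma)$-unlearning scheme has capacity
$$K\le\frac{m\ln\big(4(m+1)^4R\big)}{\ln(1+1/m)}.$$

We outline the argument here and prove it in Appendix B. Color the final model as in Section 2.1. Call a target *rainbow* if all $m+1$ colors occur with noticeable probability when the trainer has that target. We move the coloring backward, one round at a time, giving each output one of the colors that it is likely to lead to.

For each target, some color has probability at most $1/(m+1)$ under retraining. By Lemma 2.5, the previous output almost never makes that color nearly certain. So we single out one color and assign it only to outputs that do make it nearly certain. For a suitable choice of color, this removes a $1/(m+1)$ fraction of the rainbow targets and creates no new ones.

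After $K$ rounds, the rainbow set has exponentially small volume. On the other hand, Lemma 2.7 gives a target at which all colors are equally likely. The scheme knows the target only to precision $\Delta$, so a whole neighborhood of this target is rainbow. Comparing the two volumes bounds $K$.

A logarithmic capacity is attainable by adding geometrically increasing noise.

**Theorem 4.2.** Let $0<\alpha\le\ln(d+1)$, $R\ge7$, and $a=1/(1-e^{-\alpha/d})$, so that $2\le a\le1+d/\alpha$. There is a perfect, $(\tau,0)$-accurate, $(\alpha,0,0)$-unlearning scheme of capacity $\lfloor\log_a(R/7)\rfloor$.

For $d=1$, as $\alpha\uparrow\ln2$, this matches Theorem 4.1 up to an additive constant.

**Corollary 4.3 (Phase Transition).** Fix $d$, $\alpha>0$ and $\beta$. Let $R\to\infty$ with $\gamma,\eta\le R^{-C}$, for a sufficiently large $C=C(\alpha,\beta)$. The optimal capacity of a perfect scheme is $\Theta(\log R)$ if $\Lambda<d+1$, and $\Theta(R)$ if $\Lambda\ge d+1$.

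The second phase disappears under the two-sided definition.

**Theorem 4.4.** For every $\alpha$ and every $\beta<1/2$ there is a constant $C$ with the following property. If $\gamma,\eta\le R^{-C}$, then every perfect, $(\tau,\eta)$-accurate, two-sided $(\alpha,\beta,\gamma)$-unlearning scheme has capacity at most $\log_2R+6$.

### 4.1 Dependence on the Dimension

In this subsection all schemes are perfect and $\beta=\gamma=\eta=0$. Far below the threshold, a covariance argument improves on Theorem 4.1.

**Theorem 4.5.** If $0<\alpha<\ln(d+1)$, then every accurate, adaptively unlearning scheme has capacity
$$K\le\frac{2\ln(2\pi R)}{\ln\big(d/(e^\alpha-1)\big)}.$$

Equivalently, the worst-case error after $K$ deletions is at least $\frac{\Delta}{2\pi}\big(d/(e^\alpha-1)\big)^{K/2}$. For $e^\alpha\le\sqrt d$ and large $R$, the bound on $K$ matches Theorem 4.2 up to an absolute constant factor.

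Once $\alpha$ is three times the threshold, adaptivity costs only a constant factor.

**Theorem 4.6.** Let $0<\alpha\le d$, and let $\alpha R/d$ exceed a sufficiently large absolute constant. The optimal nonadaptive capacity is $\Theta(\alpha R/d)$. If $\alpha\ge3\ln(d+1)$, so is the optimal adaptive capacity.

These results are proved in Appendix C.

## 5 Distributed Algorithms

We now allow arbitrary secret state and place no schedule on the calls. Think of $\mathcal T_i$ as training on the $i$th shard. SISA saves work by leaving most shard models untouched, so we count the models that are *replaced*, meaning that $v_i(\theta^t)\ne v_i(\theta^{t-1})$.

**Theorem 5.1.** Fix an integer $1\le g\le k$. For every $(\tau,\eta)$-accurate, $(\alpha,\beta,\gamma)$-unlearning scheme, there are stable trainers and a random nonadaptive sequence of alternating additions and deletions with the following property. At every addition, the expected number of replaced models is at least
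$$\Big\lfloor\frac kg\Big\rfloor\Big(1-\beta-\gamma-\eta-\frac{e^\alpha}{gd+1}\Big).$$

The proof, in Appendix D, divides the models into groups of $g$ and colors each group with $gd+1$ colors. Lemma 2.7 gives targets at which retraining makes every accurate color unlikely, in all groups at once. A requester can report the current color of a group through a request that looks uniformly random. The scheme must therefore change that color.

**Corollary 5.2.** Suppose $\beta,\gamma,\eta\le1/4$, $e^\alpha\le kd/8$ and $R\ge8e^{2\alpha}$. The optimal worst-case long-run expected number of replacements per request is $\Theta(\min\{k,kde^{-\alpha}\})$. Moreover, for any fixed $\alpha,\beta$ and with $\gamma=\eta=0$, the optimum tends to zero as $R\to\infty$ if and only if $\Lambda\ge kd+1$.

The trainers in Theorem 5.1 ignore their data, so they are perfectly differentially private. Private training of the shards, as in the experiments of [GJN+21], therefore cannot by itself give SISA a general adaptive guarantee with small $\alpha$. Accurate black-box post-processing cannot either.

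The theorem does use the trainers' randomness: with fixed shards and deterministic trainers, SISA is exact. The threshold itself, however, also appears in an explicit problem with no black box.

**Theorem 5.3.** Suppose records have $d$ types, $\phi(D)$ is the vector of type counts, and $\tau\ge1$. Take any pair of algorithms that is $(\tau,\eta)$-accurate for this one target and is $(\alpha,\beta,\gamma)$-unlearning. There is a random nonadaptive update sequence, divided into blocks of at most $d+2$ requests, such that the model changes in each block with probability at least
$$1-\beta-(d+1)\gamma-\eta-\frac{e^\alpha}{d+1}.$$

This bound does not improve as $\tau$ grows. In contrast, when $\Lambda\ge d+1$, Algorithm 1 changes the model only once every $\Omega(\tau/d)$ requests.

## 6 Conclusion and Discussion

For stable trainers, the private interface of [GJN+21] can be removed at the price of $\alpha=\ln(d+1)$. For perfect black-box schemes with $\beta=0$, any smaller $\alpha$ costs an exponential factor in capacity. A guarantee at the threshold is weak, since it allows an event to become $d+1$ times more likely than under retraining. Providers who want much more must hide some state, retrain often, or use the structure of their loss function.

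Some questions remain open. Theorem 4.1 assumes polynomially small $\gamma$ and $\eta$, and a retraining schedule that does not depend on the trainer's outputs. We do not know the answer for constant $\gamma$ or for data-dependent schedules. The bounds of Section 5 need neither assumption, but they use additions and count only replacements.

## References

- [BCC+21] L. Bourtoule et al. Machine unlearning. IEEE S&P, 2021.
- [BCÖ20] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE JSAIT, 2020.
- [BKM+22] A. Beimel, H. Kaplan, Y. Mansour, K. Nissim, T. Saranurak, U. Stemmer. Dynamic algorithms against an adaptive adversary: generic constructions and lower bounds. STOC, 2022.
- [CBPV26] M. Chen, A. Bastan, A. Pavan, N. V. Vinodchandran. The price of list replicability: tight bounds for bias estimation. arXiv:2611.04532.
- [CC26] C. Cianfarani, A. Cohen. Modeling deletion requests in machine unlearning. arXiv:2610.04310.
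- [CMY23] Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS, 2023.
- [CS23] R. Chourasia, N. Shah. Forget unlearning: towards true data-deletion in machine learning. ICML, 2023.
- [CSV25] C. Canonne, F. Su, S. Vadhan. The randomness complexity of differential privacy. ITCS, 2025.
- [DPVV23] P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. NeurIPS, 2023.
- [GGVZ19] A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in machine learning. NeurIPS, 2019.
- [GJN+21] V. Gupta, C. Jung, S. Neel, A. Roth, S. Sharifi-Malvajerdi, C. Waites. Adaptive machine unlearning. NeurIPS, 2021.
- [HC23] Y. Huang, C. Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886.
- [HK18] W. Hoza, A. Klivans. Preserving randomness for adaptive algorithms. RANDOM, 2018.
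- [IWK20] I. Issa, A. Wagner, S. Kamath. An operational approach to information leakage. IEEE Trans. Inf. Theory, 2020.
- [NFT07] U. Niesen, C. Fragouli, D. Tuninetti. On the capacity of line networks. IEEE Trans. Inf. Theory, 2007.
- [NRS21] S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. ALT, 2021.
- [PW16] Y. Polyanskiy, Y. Wu. Dissipation of information in channels with input constraints. IEEE Trans. Inf. Theory, 2016.
- [RSS26] L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519.
- [SAKS21] A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: algorithms for machine unlearning. NeurIPS, 2021.
- [VDP+24] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Replicability in learning: geometric partitions and KKM-Sperner lemma. NeurIPS, 2024.

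## A Missing Details from Sections 2 and 3

**Proof of Lemma 2.5.** Consider the requester who sends $u^1,\dots,u^{t-1}$, and then sends $u^t$ if $B$ has occurred and a different request otherwise. The sequence $u^{\le t}$ has probability greater than $\gamma$, so it is not among the exceptional sequences in Definition 2.1. Conditioning on this sequence is the same as conditioning on $B$. ∎

**Proof of Lemma 2.6.** For every $i$ we have $|b_i(y)-x_i|\le m/w^2<1/w$. The numbers $b_i(y)$ sum to one, so the largest is at least $1/w$. ∎

**Proof of Lemma 2.7.** Let $e^a_i(x)=\max\{0,1/w-F^a_i(x)\}$. By Brouwer's theorem, the map
$$x^a\mapsto\frac{x^a+e^a(x)}{1+\sum_je^a_j(x)},\qquad a=1,\dots,q,$$
has a fixed point in $\Sigma^q$. At this point, $e^a_i=x^a_i\sum_je^a_j$. If $F^a_i>1/w$, then $e^a_i=0$ while some $e^a_j$ is positive. Hence $x^a_i=0$. ∎

**Proof of Theorem 3.1.** Consider a period of $K+1$ rounds that begins with Step 1. Throughout the period, every possible output of $\mathcal T_i(D^t)$ is within $(K+2)\Delta<\tau/(2L)$ of $y_i$. For $i\notin I$, the retained model is therefore exactly what a fresh call followed by $\rho_j$ would give. For $i\in I$, the algorithm makes such a call.

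Condition on everything that precedes Step 2 of round $t$. The law $P$ of $\theta^t$ is then the law of $\mathcal A(D^t)$ given $J=j$. Thus $P(E)\le L\Pr[\mathcal A(D^t)\in E]$, and
$$P(E)\le(1-\beta)P(E)+\beta\le e^\alpha\Pr[\mathcal A(D^t)\in E]+\beta.$$
Averaging over the histories consistent with $u^{\le t}$ gives the unlearning guarantee. The error is at most $\tau/2+\Delta\le\tau$.

Each of the $kd$ coordinates is critical for at most one index, so $|I|\le\min\{k,\lfloor kd/L\rfloor\}$. Step 1 makes $k$ calls once every $K+1\ge R/(4L)$ rounds. If $k=1$ and $L=d+1$, then $I$ is empty and the algorithm simply keeps its model between retrainings. ∎

## B Proof of Theorem 4.1

Let $W\in\mathbb R^d$ have independent coordinates with density $\cos^2(\pi z/2)$ on $[-1,1]$. This density is continuously differentiable on $\mathbb R$ and has Fisher information $\pi^2$. It is unimodal with maximum $1$, so shifting it by $h$ changes it by at most $|h|$ in total variation.

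**The hard trainers.** Take a perfect scheme of capacity $K\ge1$. Fix a dataset of at least $2K+3$ distinct points and an order in which to delete them. Renumber the rounds so that the first scheduled retraining is round $0$. No calls are then made in rounds $1,\dots,K$.

Given $\mu\in\mathbb R^d$, draw $X=\mu+\Delta W$ once. Consider the deterministic trainer that returns $X$ on datasets at least as large as the dataset of round $0$, and returns $\mu$ on smaller ones. For every value of $X$, this trainer is $\Delta$-stable and is its own target.

Let $P^t_\mu$ be the law of $\theta^t$, averaged over $W$. For $t\ge1$, let $Q^t_\mu$ be the law of $\mathcal A(D^t)$, which does not depend on $X$. We use four facts, in which $1\le t\le K$.

- **(F1)** $P^t_\mu$ is obtained from $P^{t-1}_\mu$ by a Markov kernel $M_t$ that does not depend on $\mu$. This holds because the scheme is perfect and makes no call in round $t$.
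- **(F2)** The output $\theta^0$ is a randomized function of $X$ alone. Hence $\mathrm{TV}(P^0_\mu,P^0_{\mu'})\le\|\mu-\mu'\|_1/\Delta$.
- **(F3)** $P^t_\mu\{\|v(\theta)-\mu\|>\tau\}\le\eta$, by accuracy.
- **(F4)** For every event $E$,
$$P^{t-1}_\mu\big\{\theta:M_t(\theta,E)>e^\alpha Q^t_\mu(E)+\beta\big\}\le\gamma.$$
To see this, fix $X$. If the displayed set had probability greater than $\gamma$, conditioning on it would contradict Lemma 2.5. Now average over $X$.

**Parameters.** We have $1\le m\le d$ and $w=m+1>\Lambda$. Set
$$\kappa=\beta+\frac{e^\alpha}{w}\in\Big[\frac1w,1\Big),\qquad s=\frac{1-\kappa}{w},\qquad\epsilon=\frac1{4w^4R},\qquad\zeta=\max\{\gamma,\eta\}.$$
Let $T$ be the least integer with $(m/w)^T<\epsilon^m$. It suffices to derive a contradiction from $K\ge T$. Since $T=O_m(\ln R)$, we can choose $C(\alpha,\beta)$ so that $\zeta\le R^{-C}$ implies
$$\zeta s^{-T}<\frac1{2w}.\tag{1}$$
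For $x\in\Sigma$, pad $\mu(x)$ with zeros to obtain a vector in $\mathbb R^d$. Write $P^t_x$ and $Q^t_x$ for the corresponding laws. Normalize volume so that $\mathrm{vol}(\Sigma)=1$.

**Recoloring.** We construct colorings $c_T,c_{T-1},\dots,c_0$ of the output space, none of which depends on $x$. Let $c_T(\theta)$ be the color of the first $m$ coordinates of $v(\theta)$. Given $c_t$, define the rainbow set
$$U_t=\big\{x\in\Sigma:\ P^t_x(c_t=j)>\zeta s^{-(T-t)}\text{ for every color }j\big\}.$$

Suppose $t\ge1$. For every $x$, some color $i$ satisfies $Q^t_x(c_t=i)\le1/w$. We can therefore fix a single color $i$ such that
$$V=\{x\in U_t:\ Q^t_x(c_t=i)\le1/w\}$$
has volume at least $\mathrm{vol}(U_t)/w$. Put $f_j(\theta)=M_t(\theta,\{c_t=j\})$, and define
$$c_{t-1}(\theta)=\begin{cases}i&\text{if }f_i(\theta)>\kappa,\\ \text{the first }j\ne i\text{ maximizing }f_j(\theta)&\text{otherwise.}\end{cases}$$

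In the first case, the chosen color has $f$-value greater than $\kappa\ge s$. In the second, it has $f$-value at least $(1-\kappa)/m\ge s$. By (F1), for all $x$ and $j$,
$$P^t_x(c_t=j)=\int f_j\,dP^{t-1}_x\ \ge\ s\,P^{t-1}_x(c_{t-1}=j).\tag{2}$$
It follows that $U_{t-1}\subseteq U_t$.

If $x\in V$, then $e^\alpha Q^t_x(c_t=i)+\beta\le\kappa$, so (F4) gives
$$P^{t-1}_x(c_{t-1}=i)=P^{t-1}_x(f_i>\kappa)\le\gamma.\tag{3}$$
Hence $x\notin U_{t-1}$. Each step thus multiplies the volume of the rainbow set by at most $m/w$, and
$$\mathrm{vol}(U_0)\le(m/w)^T<\epsilon^m.\tag{4}$$

**A rainbow neighborhood.** Let $F_j(x)=P^0_x(c_0=j)$. By (F2),
$$|F_j(x)-F_j(x')|\le2w^3R\,\|x-x'\|.\tag{5}$$
If $x_j=0$, then Lemma 2.6 and (F3) give $P^T_x(c_T=j)\le\eta$. Iterating (2) and using (1), we get $F_j(x)\le\eta s^{-T}<1/w$.

Apply Lemma 2.7 with $q=1$ to obtain a point $x^*$. We have $F_j(x^*)\le1/w$ for every $j$: by the lemma when $x^*_j>0$, and by the preceding paragraph when $x^*_j=0$. These numbers sum to one, so they all equal $1/w$.

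By (5), every $x$ in the simplex $(1-\epsilon)x^*+\epsilon\Sigma$ has $F_j(x)\ge1/(2w)$ for all $j$. By (1), this simplex lies in $U_0$. Its volume is $\epsilon^m$, which contradicts (4). ∎

## C Missing Details from Section 4

**Proof of Theorem 4.2.** Let $K=\lfloor\log_a(R/7)\rfloor$. Define radii by $r_0=0$ and $r_j=a(r_{j-1}+3\Delta)$. Let $s_j=e^{-\alpha/d}r_j$, so that $r_j=s_j+r_{j-1}+3\Delta$. The *phase* of a dataset $D$ is $j=(-|D|)\bmod(K+1)$.

In phase $j$, let $\mathcal A(D)$ be $\mathcal T(D)$ plus uniform noise from $[-r_j,r_j]^d$. When a deletion leads to phase $0$, the unlearning algorithm runs $\mathcal A$. When it leads to a phase $j\ge1$, the algorithm adds uniform noise from $[-s_j,s_j]^d$ to the current model.

By induction, the error in phase $j$ is at most $r_j+\Delta$. Since $a\ge2$, this is at most $7\Delta a^K\le\tau$.

In phase $0$, the output has exactly the retraining law. In phase $j\ge1$, condition on the past. The output is uniform on the cube of radius $s_j$ around $\theta^{t-1}$. Every possible value of $\mathcal T(D^t)$ is within $r_{j-1}+3\Delta$ of $\theta^{t-1}$, so $\mathcal A(D^t)$ has density $(2r_j)^{-d}$ throughout that cube. The ratio of the densities there is $(r_j/s_j)^d=e^\alpha$. ∎

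**Proof of Corollary 4.3.** Theorems 3.1, 4.1 and 4.2 give everything except the upper bound $O(R)$. For that, take two deterministic trainers that agree up to a retraining round, and then drift in opposite directions by $\Delta$ per deletion. They induce the same output law $K$ rounds later, when their targets are $2K\Delta$ apart. Since $\eta<1/2$, we must have $K\le R$. ∎

**Proof of Theorem 4.4.** Repeat Appendix B with $m=1$, $w=2$ and $\kappa=1-e^{-\alpha}(1/2-\beta)\in[1/2,1)$. Only (3) needs a new justification. If $x\in V$, then $Q^t_x(c_t\ne i)\ge1/2$. Fix $X$, and suppose that the event $f_i(\theta^{t-1})>\kappa$ has probability greater than $\gamma$. The reverse inequality in Lemma 2.5 then gives
$$\tfrac12\le Q^t_x(c_t\ne i)<e^\alpha(1-\kappa)+\beta=\tfrac12,$$
which is impossible. Averaging over $X$ proves (3). The resulting bound is $K\le\log_2(64R)$. ∎

**Proof of Theorem 4.5.** Assume $K\ge1$, and use the trainers and facts (F1)–(F4) of Appendix B. Let $g_K(\theta)$ be $v(\theta)$ clipped to $[-3\tau,3\tau]^d$, and define
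$$g_{t-1}(\theta)=\int g_t(y)\,M_t(\theta,dy).$$
For every $\mu$, the sequence $g_t(\theta^t)$ is a bounded martingale. Let $h(\mu)$ be its mean. By (F2), $h$ is the convolution of a bounded function with the density of $\Delta W$, so it is continuously differentiable.

*Choosing the target.* On the cube $B=[-2\tau,2\tau]^d$, accuracy gives $\|h(\mu)-\mu\|\le\tau$. For each $y\in[-\tau,\tau]^d$, the map $\mu\mapsto y+\mu-h(\mu)$ sends $B$ into itself, so it has a fixed point. Thus $h(B)\supseteq[-\tau,\tau]^d$. Since $\mathrm{vol}(h(B))\le\int_B|\det Dh|$, some $\mu\in B$ satisfies $|\det Dh(\mu)|\ge2^{-d}$. Fix this $\mu$, and let $\Gamma_t$ be the covariance matrix of $g_t(\theta^t)$.

*The two endpoints.* The Fisher information of $X$ about $\mu$ is $(\pi/\Delta)^2I$. The Cramér–Rao inequality gives $\Gamma_0\succeq(\Delta/\pi)^2Dh(\mu)Dh(\mu)^\top$. The diagonal entries of $\Gamma_K$ are at most $\tau^2$. Therefore
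$$\det\Gamma_0\ge\Big(\frac{\Delta}{2\pi}\Big)^{2d},\qquad\det\Gamma_K\le\tau^{2d}.\tag{6}$$
Martingale covariances increase in the semidefinite order, so every $\Gamma_t$ is invertible.

*One round.* Apply (F4) to a countable algebra that generates the events. By the monotone class theorem, $M_t(\theta,\cdot)\le e^\alpha Q^t_\mu$ for $P^{t-1}_\mu$-almost every $\theta$. Let $p(\theta,y)\le e^\alpha$ be a jointly measurable density of this kernel with respect to $Q^t_\mu$. Let $\bar p(y)=\int p(\theta,y)\,dP^{t-1}_\mu(\theta)$, which is the density of $P^t_\mu$. The integrals below are over $\{\bar p>0\}$.

The constant $1$ and the $d$ coordinates of $\Gamma_t^{-1/2}(g_t-h(\mu))$ are orthonormal in $L^2(P^t_\mu)$. Bessel's inequality, applied to $p(\theta,\cdot)/\bar p$, gives
$$1+\big\|\Gamma_t^{-1/2}(g_{t-1}(\theta)-h(\mu))\big\|_2^2\le\int\frac{p(\theta,y)^2}{\bar p(y)}\,dQ^t_\mu(y)\le e^\alpha\int\frac{p(\theta,y)}{\bar p(y)}\,dQ^t_\mu(y).$$
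Averaging over $\theta$ yields $1+\mathrm{tr}(\Gamma_t^{-1}\Gamma_{t-1})\le e^\alpha$. By the AM–GM inequality for the eigenvalues,
$$\det\Gamma_{t-1}\le\Big(\frac{e^\alpha-1}{d}\Big)^d\det\Gamma_t.$$
Iterating and using (6), we obtain $\big(d/(e^\alpha-1)\big)^K\le(2\pi R)^2$. ∎

**Proof of Theorem 4.6.**

*A nonadaptive scheme.* Let $\mathcal A(D)$ be $\mathcal T(D)$ plus uniform noise from the cube of radius $\tau/2$. Set $K=\lfloor(1-e^{-\alpha/d})R/2\rfloor-2$. In rounds $t\equiv1\pmod{K+1}$, call the trainer and add uniform noise of radius $e^{-\alpha/d}\tau/2$. In all other rounds, keep the model.

During a period, the trainer's output moves by at most $(K+2)\Delta$. The smaller cube therefore lies inside every cube that retraining could use. This gives accuracy and, for a fixed update sequence, a density ratio of at most $e^\alpha$.

*An adaptive scheme.* Suppose $\alpha\ge3\ln(d+1)$. Put $L=\lfloor e^\alpha\rfloor$ and $H=1+\lceil3d/\alpha\rceil\le2d+1$. A uniform vector in $\mathbb Z_H^d$ differs from a given vector in every coordinate with probability $(1-1/H)^d\ge e^{-\alpha/3}$. Moreover,
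$$Le^{-\alpha/3}\ge e^{2\alpha/3}-1\ge d(d+2)>d\ln H.$$
By a union bound, there are $L$ vectors such that every $b\in\mathbb Z_H^d$ differs in every coordinate from at least one of them.

Associate with each such vector $z$ the grid whose cut points in coordinate $i$ are $\tau(\mathbb Z+z_i/H)$. Run Algorithm 1 with these $L$ grids, with critical distance $\tau/(2H)$ and with $K=\lceil R/(2H)\rceil-3$. Each coordinate is critical for at most one value of $z_i$, so some grid has no critical coordinates. The proof of Theorem 3.1 now gives a perfect scheme of capacity $K=\Omega(\alpha R/d)$.

*The upper bound.* Take a nonadaptive scheme of capacity $K\ge1$, and fix a deletion sequence. For $\|x-y\|\le K\Delta$, consider the deterministic trainer that returns $x$ up to a retraining round and then moves linearly to $y$ over the next $K$ deletions. The law $P_x$ of the final model depends only on $x$, and the law $Q_y$ of the retrained model depends only on $y$. We have $P_x\le e^\alpha Q_y$. Taking $y=x$ shows that $P_x$ is supported within distance $\tau$ of $x$.

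Let $x$ range over $\Delta\{1,\dots,N\}^d$ and $y$ over $\Delta\{1-K,\dots,N+K\}^d$. Choose densities $p_x,q_y$ with respect to a common measure. For almost every $z$ and every $\lambda>0$, the set $S=\{x:p_x(z)>\lambda\}$ lies in a box with at most $2R+1$ lattice points per side, and
$$S+\Delta\{-K,\dots,K\}^d\subseteq\{y:e^\alpha q_y(z)>\lambda\}.$$
Enlarge $S$ along one axis at a time. Each nonempty line parallel to the current axis has at most $2R+1$ points and gains at least $2K$. So the set on the left has at least $(1+2K/(2R+1))^d|S|$ points. Integrating over $\lambda$ and $z$ gives
$$\Big(1+\frac{2K}{2R+1}\Big)^dN^d\le e^\alpha(N+2K)^d.$$
Letting $N\to\infty$ yields $K\le(R+\tfrac12)(e^{\alpha/d}-1)=O(\alpha R/d)$. ∎

## D Details from Section 5

**Proof of Theorem 5.1.** Form $q=\lfloor k/g\rfloor$ disjoint groups of $g$ models. Use Section 2.1 with $m=gd$, and let $c_a(\theta)$ be the color of the concatenated models in group $a$.

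For $x\in\Sigma^q$, let the concatenated targets of group $a$ equal $\mu(x^a)$ on every dataset. Give any remaining trainers the target $0$. Each call returns the target plus a fresh copy of the noise $\Delta W$ from Appendix B.

Fix a dataset $D$ and distinct points $z_j\notin D$, indexed by $j\in\mathbb Z_w$. In each odd round, add $z_J$ for a fresh uniform index $J$. In the next round, delete it. Define
$$F^a_i(x)=\frac1w\sum_j\Pr\big[c_a(\mathcal A(D\cup\{z_j\}))=i\big].$$
These functions are continuous, because $\mathcal A$ makes a bounded number of calls and the law of each call is continuous in total variation. Fix the point $x$ given by Lemma 2.7.

Fix a group $a$ and an odd round $t$. Let $Z=c_a(\theta^{t-1})$, and let $J$ be the index used in round $t$. Call a color $i$ *admissible* if $x^a_i>0$. By Lemma 2.6, $Z$ is admissible with probability at least $1-\eta$.

The difference $b=J-Z\in\mathbb Z_w$ is uniform and independent of everything before round $t$. Condition on $b$ and on the earlier indices. The process is then exactly the interaction with a deterministic adaptive requester, who follows a fixed sequence and adds $z_{b+Z}$ in round $t$. For this requester, $u^{\le t}$ determines $Z$.

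Apply Definition 2.1 to the event $\{c_a=Z\}$ when $Z$ is admissible, and to the empty event otherwise. Averaging over $b$ and the earlier indices gives
$$\Pr[c_a(\theta^t)=Z,\ Z\text{ admissible}]\le\gamma+\beta+e^\alpha\,\mathbb E\big[\mathbf 1\{Z\text{ admissible}\}F^a_Z(x)\big]\le\gamma+\beta+\frac{e^\alpha}{w}.$$
The first inequality uses the fact that, after this averaging, $J$ is uniform and independent of $Z$.

The color of group $a$ therefore changes with probability at least $1-\eta-\gamma-\beta-e^\alpha/w$. When it changes, some model in the group has been replaced. Summing over the groups proves the theorem. ∎

**Proof of Corollary 5.2.** Take $g=\lceil8e^\alpha/d\rceil\le k$ in Theorem 5.1. Every other round then has at least $k/(16g)=\Omega(\min\{k,kde^{-\alpha}\})$ replacements in expectation. Theorem 3.1 with $L=\lfloor e^\alpha\rfloor$ gives the matching upper bound, since Algorithm 1 replaces a model only after calling its trainer, and $4kL/R\le ke^{-\alpha}$. For the last claim, take $g=k$ in Theorem 5.1 and $L=kd+1$ in Theorem 3.1. ∎

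**Proof of Theorem 5.3.** Use Section 2.1 with $m=d$. For $y\in\mathbb Z_{\ge0}^d$, let $D_y$ contain $y_i$ copies of a fixed record of type $i$, for each $i$. For $x\in\Sigma$, obtain $Y$ by rounding the coordinates of $\mu(x)$ to adjacent integers, independently and without bias. The functions $F_i(x)=\Pr[c(v(\mathcal A(D_Y)))=i]$ are continuous. Fix the point $x$ given by Lemma 2.7.

Draw independent copies $Y_0,Y_1,\dots$ of $Y$, and start from $D_{Y_0}$. Block $r$ first adds and deletes one record, so that it is nonempty. It then moves from $D_{Y_{r-1}}$ to $D_{Y_r}$ in at most $d$ updates.

Let $Z$ and $Z'$ be the colors of the models before and after block $r$. An accurate model before the block is within $\tau+1\le2\tau$ of $\mu(x)$. By Lemma 2.6, $x_Z>0$ with probability at least $1-\eta$.

Condition on $Y_0,\dots,Y_r$. The probability $\pi_i$ that $Z=i$ does not depend on $Y_r$. Either $\pi_i\le\gamma$, or Lemma 2.5 applies to the event $Z=i$. In both cases,
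$$\Pr[Z=Z'=i]\le\gamma+\pi_i\big(e^\alpha\Pr[c(v(\mathcal A(D_{Y_r})))=i]+\beta\big).$$
Average over $Y_r$, sum over the colors with $x_i>0$, and then average over the earlier draws. This gives
$$\Pr[Z=Z']\le\eta+(d+1)\gamma+\beta+\frac{e^\alpha}{d+1}.$$
Whenever $Z\ne Z'$, the model has changed during the block. ∎
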